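# Exchangeable Agents Attain the Centralized Minimax Regret for the Linear Quadratic Regulator without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic regulator (LQR) with partially exchangeable agents, each agent can execute the optimal policy from its own state and the mean field. We study whether this information also suffices to learn the policy as fast as a central learner that sees every agent. We show that it does. For $n$ agents and horizon $T$, the minimax total regret is of order $\sqrt{nT}$, with matching dependence on all dimensions, up to an additive term that is nearly linear in $n$. The best previous bound was $\tilde O(n\sqrt T)$ and used a central learner. Our agents exchange no messages and pool their statistics through the controlled dynamics. For uncoupled agents that observe the mean field with private noise $\sigma$ and common noise $\tau$, we further show that the minimax regret per agent is $1+\sqrt{T/n}+\min\{\sqrt T,\ \sigma^2+(\tau^2T)^{1/3}\}$, up to logarithmic factors.

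**Keywords:** Linear Quadratic Regulator, Minimax Regret, Multi-Agent Reinforcement Learning, Mean-Field Teams, Decentralized Learning

## 1 Introduction

Cooperative multi-agent reinforcement learning usually relies on centralized training. A server collects the experience of all agents and returns policies that run on local information. When the agents are similar, this pooling makes a large team an advantage, because $n$ agents produce $n$ samples of the same local dynamics at every step. Many populations, such as loads on a power grid, have no such server. An agent sees its own state and an aggregate signal, and it must learn while it operates.

The LQR with partially exchangeable agents is the basic model of this situation. If the dynamics are known, an agent's own state and the subpopulation means suffice to implement the centralized optimum (Arabneydi and Mahajan, 2016). If they are unknown, the best guarantee we know of is a Bayesian regret of $\tilde O(n\sqrt T)$ for the total cost, obtained with a central learner (Gagrani et al., 2021). This is the same order as for $n$ isolated learners. Two questions remain: what is the optimal dependence on $n$, and can the agents attain it with only the information that they use for control?

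We make three contributions. First, we give an algorithm with regret $O(\sqrt{nT})+\tilde O(n)$ that uses no communication. An agent's deviation from the mean field responds to its action minus the mean action, so the system itself performs a noisy consensus step. We turn this step into exact averaging at polylogarithmic cost per agent, although the system is unknown. Second, we prove that no central learner improves the leading term by more than a dimension-free constant. Third, for uncoupled agents we determine how the regret grows when the mean field is observed with noise. Private noise of constant size is essentially free, whereas common noise of the same size forces regret $T^{1/3}$ per agent, however large the team is.

### 1.1 Related Work

Our results connect online control, mean-field teams, and communication through actions.

For a single system, $\sqrt T$ regret was obtained by Abbasi-Yadkori and Szepesvári (2011), and by certainty equivalence in Mania et al. (2019). Simchowitz and Foster (2020) found the optimal dependence on the dimensions. We use their Riccati perturbation bounds and their hard family of instances, and our Theorem 2 adapts their lower bound. Liu (2026) identifies when a fixed structured family has logarithmic or square-root regret. These works concern one learner that sees the whole state.

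The decomposition of a partially exchangeable LQR into deviation systems and a mean-field system is due to Arabneydi and Mahajan (2016). We use it in the form given by Luo et al. (2019), who prove global convergence of an actor-critic method. With $L$ subpopulations and costs averaged within each, Gagrani et al. (2021) obtain Bayesian regret $\tilde O(L^{1.5}\sqrt T)$. Sudhakara et al. (2023) obtain total regret $\tilde O(n\sqrt T)$ for network couplings. Lee et al. (2025) show that regret per agent can decrease with the number of uncoupled systems when a server aggregates their updates. Asghari et al. (2020) give decentralized problems in which the absence of communication forces linear regret.

Signaling through a controlled system goes back to Witsenhausen (1968). Boursier and Perchet (2019) use collisions to match centralized regret in multiplayer bandits. Our averaging routine borrows shrinking scales from quantized consensus (Carli et al., 2010) and modular encoding from decentralized optimization (Lu and De Sa, 2020). Estimation over an additive Gaussian channel is studied by Gastpar (2008) and Lee et al. (2022). In our problem the channel is unknown, the data are gathered adaptively, and every signal incurs regret. Our lower bound for common noise uses a relative entropy comparison of the kind familiar from propagation of chaos (Lacker, 2018).

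### 1.2 Notation

We write $|x|$ for the Euclidean norm. For a finite sequence of vectors, $\|x\|$ is the Euclidean norm of their concatenation. For a matrix, $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms. For a family $(s^i)$ indexed by one subpopulation, $\bar s$ is its mean and $\tilde s^i=s^i-\bar s$. The *spread* of a scalar family is $\max_i s^i-\min_i s^i$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameter $\kappa$ of Assumption 1. We write $C_D$ for a quantity bounded by $CD^C$, where $D$ is the dimension defined in §2.2. A matrix $F$ is *stable* if $\|F^t\|\le Ce^{-ct}$. Its response operator $G$, given by $(Gy)_t=\sum_{s<t}F^{t-1-s}y_s$, then has norm at most $C$.

## 2 Background

We define regret in §2.1, recall partial exchangeability in §2.2, and specify what the agents observe in §2.3.

### 2.1 Linear Quadratic Regulator

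The stacked states and actions of the $n$ agents obey
$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\mathbf w_t,\qquad \mathbf x_0=0,$$
with independent noise $\mathbf w_t\sim N(0,I)$. The cost at time $t$ is $\mathbf x_t^\top\mathbf Q\mathbf x_t+\mathbf u_t^\top\mathbf R\mathbf u_t$. The cost matrices are known and $(\mathbf A,\mathbf B)$ is unknown.

Let $\mathbf P$ be the stabilizing solution of the Riccati equation. Put $\mathbf H=\mathbf R+\mathbf B^\top\mathbf P\mathbf B$, and let $\mathbf K=\mathbf H^{-1}\mathbf B^\top\mathbf P\mathbf A$ be the optimal gain. The optimal average cost is $\operatorname{tr}\mathbf P$. We define
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t<T}(\mathbf x_t^\top\mathbf Q\mathbf x_t+\mathbf u_t^\top\mathbf R\mathbf u_t)+\mathbf x_T^\top\mathbf P\mathbf x_T\Big]-T\operatorname{tr}\mathbf P .$$
Completing the square gives
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}(\mathbf u_t+\mathbf K\mathbf x_t)^\top\mathbf H(\mathbf u_t+\mathbf K\mathbf x_t).\tag{1}$$

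### 2.2 Partial Exchangeability

The agents are divided into types $l=1,\dots,L$. Type $l$ has $n_l\ge2$ agents, with states in $\mathbb R^{d_l}$ and actions in $\mathbb R^{k_l}$. A matrix is *invariant* if it commutes with all permutations of agents within types. The system is *partially exchangeable* if $\mathbf A,\mathbf B,\mathbf Q,\mathbf R$ are invariant.

Let $\bar x^l$ be the mean state of type $l$. For an agent $i$ of that type put $z^i=x^i-\bar x^l$, and put $z^0=(\sqrt{n_l}\,\bar x^l)_{l\le L}$. Then $|\mathbf x|^2=\sum_{i=0}^n|z^i|^2$. Define
$$d_0=\sum_{l\ge1}d_l,\quad k_0=\sum_{l\ge1}k_l,\quad D=d_0+k_0,\quad r_0=1,\quad r_l=n_l-1\ \ (l\ge1).$$

**Lemma 1** (Arabneydi and Mahajan, 2016; Luo et al., 2019, Lemma 1 and Proposition 1). *An invariant matrix $\mathbf M$ acts on each deviation of type $l$ by one matrix $M_l$, and on the scaled mean field by a matrix $M_0$. In fixed orthonormal bases, $\mathbf M$ is block diagonal with $r_l$ copies of $M_l$ for $l=0,\dots,L$. Every choice of these blocks gives an invariant matrix.*

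Indeed, the $(i,j)$ block of $\mathbf M$ depends only on the types of $i,j$ and on whether $i=j$. Thus $(\mathbf M\mathbf x)^i$ is $M_lx^i$ plus a linear function of the type means.

It follows that $\|\mathbf M\|=\max_l\|M_l\|$ and $\|\mathbf M\|_F^2=\sum_lr_l\|M_l\|_F^2$. The optimal gain is invariant, and its block $K_l$ is the optimal gain of $(A_l,B_l,Q_l,R_l)$.

**Assumption 1.** The system is partially exchangeable. The agents know $\kappa\ge2$ and an invariant *baseline* gain $\mathbf K^\circ$ such that:

- $\|\mathbf A\|,\|\mathbf B\|,\|\mathbf K^\circ\|\le\kappa$ and $\kappa^{-1}I\preceq\mathbf Q,\mathbf R\preceq\kappa I$;
- $\|(\mathbf A-\mathbf B\mathbf K^\circ)^t\|\le\kappa(1-1/\kappa)^t$ for all $t$;
- $\|B_l\|_F\ge1/\kappa$ for $l\ge1$.

A stabilizing baseline is standard in online LQR. The last condition says that an agent's action has some effect on its own deviation. No rank condition is imposed, and $B_0$ may vanish.

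Comparison with the baseline gives $\kappa^{-1}I\preceq\mathbf P\preceq CI$. The matrix $\mathbf F=\mathbf A-\mathbf B\mathbf K$ satisfies $\mathbf F^\top\mathbf P\mathbf F\preceq\mathbf P-\mathbf Q$. Hence $\mathbf F$ is stable, and so is $\mathbf A-\mathbf B\mathbf K'$ whenever $\|\mathbf K'-\mathbf K\|\le c$. By (1), regret is within constant factors of the expected *loss* $\sum_{t<T}|\mathbf u_t+\mathbf K\mathbf x_t|^2$.

**Remark.** Dropping the terminal cost gives a quantity between $\frac12\mathrm{Reg}_{T-j}-CnD$ and $\mathrm{Reg}_T$, for a constant $j$. For the lower estimate, bound the last $j$ costs using the $j$-step value matrix $\mathbf P_j$. Then use $\|\mathbf P-\mathbf P_j\|\le Ce^{-cj}$ and $\mathbb E|\mathbf x_t|^2\le C(nD+\mathrm{Reg}_t)$.

### 2.3 Information Structures

The agents know $T$, the type sizes, and their own types. They may share a random seed drawn before the start.

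- **Centralized learning.** Every action may depend on the history of the entire system.
- **Mean-field sharing.** Agent $i$ sees only its own states and actions and the history of $(\bar x^1_t,\dots,\bar x^L_t)$. By Lemma 1, this suffices to execute any invariant gain.
- **Noisy mean field.** The agents are uncoupled copies of one LQR $(A,B,Q,R)$. That is, $L=1$, $\mathbf A=I\otimes A$, and likewise for $\mathbf B,\mathbf Q,\mathbf R,\mathbf K^\circ$. Agent $i$ sees its own states and actions and
$$o^i_t=\bar x_t+\tau\xi^0_t+\sigma\xi^i_t.$$
The vectors $\xi^i_t$, $0\le i\le n$, are independent standard Gaussians, and $\sigma,\tau$ are known.

Under mean-field sharing we set $\sigma=\tau=0$ and let $o^i_t$ be the mean state of the type of $i$.

## 3 Learning through the Mean Field

We describe the averaging routine in §3.1 and the learner in §3.2. Throughout, let
$$N=nTD,\qquad \Lambda=\log N,\qquad \rho=\sigma^2+(\tau^2T)^{1/3},\qquad \beta=\frac1{\kappa^4D}.$$
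We use a waiting time $h=\lceil C\Lambda\rceil$ and an amplitude $a=C_D\sqrt{\Lambda(1+\rho)}$, with sufficiently large constants.

### 3.1 Averaging through the Dynamics

Suppose each agent of type $l$ holds a number $\phi^i$, and fix $q\le d_l$ and $p\le k_l$. To *pulse* $\phi$ on $(q,p)$, the agents follow the baseline for $h$ steps. At the next time $t$, agent $i$ adds $a\phi^i$ to coordinate $p$ of its baseline action. Its *reading* is coordinate $q$ of $(x^i_{t+1}-o^i_{t+1})/a$, which is close to $(B_l)_{qp}\tilde\phi^i$.

A single pulse with accuracy $n^{-1/2}$ would cost order $n$ per agent. Algorithm 1 instead shrinks the spread geometrically with pulses of bounded size.

> **Algorithm 1: Averaging**
>
> **Input:** numbers $s^i$ and a common bound $\ell$ on their spread.
>
> Repeat $\lceil8\Lambda/\beta\rceil$ times:
>
> 1. For $j=0,1$, agent $i$ finds a point $c^i_j$ of the grid $8\ell(\mathbb Z+j/2)$ nearest to $s^i$ and sets $\phi^i_j=(s^i-c^i_j)/(8\ell)$. It picks $j(i)$ with $|\phi^i_{j(i)}|\le1/4$.
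> 2. For each $(q,p)$, the agents pulse $\phi_0$ and then $\phi_1$. Agent $i$ lets $\psi^i$ be its reading from pulse $j(i)$. The agents then pulse $\psi$ on $(q,p)$ and obtain readings $\chi^i_{qp}$.
> 3. Set $s^i\leftarrow s^i-\frac{8\ell}{\kappa^2D}\sum_{q,p}\chi^i_{qp}$ and $\ell\leftarrow(1-\beta/2)\ell$.
>
> **Output:** the numbers $s^i$.

The grids keep the pulses bounded as $\ell$ shrinks. The third pulse squares the unknown coefficient $(B_l)_{qp}$, so its sign is not needed. Under mean-field sharing it also makes the updates sum to exactly zero, even though agents choose different grids. All types run in parallel, and a type that finishes early follows the baseline.

### 3.2 The Learning Algorithm

The routine $\mathrm{Identify}(\mathbf K',m,\alpha)$ takes an invariant gain, a length, and amplitudes $\alpha_0,\dots,\alpha_L\in(0,1]$. It has three steps.

**Explore.** For $h+m$ steps the agents play $\mathbf u_t=-\mathbf K'\mathbf x_t+\mathbf v_t$, where an agent of type $l$ uses
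$$v^i_t=\alpha_l\eta^i_t+\alpha_0[\eta^0_t]_l/\sqrt{n_l}.$$
Here $\eta^i_t\sim N(0,I_{k_l})$ is private, $\eta^0_t\sim N(0,I_{k_0})$ comes from the shared seed, and $[\cdot]_l$ is the component for type $l$. Summing over the last $m$ steps, define
$$S^i=\frac1{\nu m}\sum_t\big(z^i_tz^{i\top}_t,\ z^i_{t+1}z^{i\top}_t,\ z^i_{t+1}\eta^{i\top}_t\big),\qquad 0\le i\le n,$$
with $\nu=1-1/n_l$ for an agent of type $l$ and $\nu=1$ for $i=0$. Agent $i$ can compute $S^i$ and $S^0$. Let $S_l$ be the mean of $S^i$ over type $l$, and let $S_0=S^0$.

**Pool.** Agent $i$ rounds the entries of $S^i$ to multiples of $N^{-2}$. Each type runs Algorithm 1 on each entry with $\ell=C\sqrt{\Lambda/m}$. The outputs are rounded to multiples of $N^{-2}/n_l$.

**Solve.** From the resulting triple $(S',S'',S''')$, an agent of type $l$ forms
$$\hat B_l=S'''/\alpha_l,\qquad \hat A_l=S''(S')^{-1}+\hat B_lK'_l,$$
and computes the optimal gain $\hat K_l$ of this model. It obtains $\hat K_0$ from $S^0$ in the same way.

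> **Algorithm 2: Learning without Communication**
>
> 1. $\mathbf K^{(1)}\leftarrow\mathrm{Identify}(\mathbf K^\circ,m_1,\alpha)$ with $m_1=\lceil CD^5\Lambda\rceil$ and all $\alpha_l=1$.
> 2. $\mathbf K^{(2)}\leftarrow\mathrm{Identify}(\mathbf K^{(1)},m_2,\alpha)$ with $m_2=\lceil D^2\sqrt T\rceil$ and $\alpha_l^2=m_2^{-1}\sqrt{d_lT/r_l}$.
> 3. Play $\mathbf u_t=-\mathbf K^{(2)}\mathbf x_t$ until time $T$.

We add three safeguards. An undefined gain is replaced by the baseline. Each agent clips the difference between its action and its baseline action to norm $N$. If $T<C_D\Lambda^2$, for a sufficiently large $C_D$ chosen last, the agents follow the baseline throughout.

## 4 Main Results

We state the results for mean-field sharing in §4.1 and for the noisy mean field in §4.2. The upper bounds are proved in §4.3 and the lower bounds in §4.4.

### 4.1 Minimax Regret under Mean-Field Sharing

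Define
$$\Gamma=\sum_{l=0}^Lk_l\sqrt{d_lr_l}.$$
If all types have dimensions $d$ and $k$, then $\Gamma=k\sqrt d\,\big(L^{3/2}+\sum_{l\ge1}\sqrt{n_l-1}\big)$.

**Theorem 1** (Upper bound without communication). *Under Assumption 1 and mean-field sharing, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\,\Gamma\sqrt T+C_D\,n\log^2(nTD).$$

**Theorem 2** (Centralized lower bound). *Let $(\mathbf A,\mathbf B)$ satisfy Assumption 1 and $\|\mathbf A^{-1}\|\le\kappa$, and let $T\ge CD^3$. For every centralized learner, there is a system within operator distance $C(D^3/T)^{1/4}$ of $(\mathbf A,\mathbf B)$ on which $\mathrm{Reg}_T\ge c\,\Gamma\sqrt T$. This system satisfies Assumption 1 with $2\kappa$.*

Thus $\Gamma\sqrt T$ is the minimax rate under both information structures once $T\ge C_Dn\Lambda^4$. An additive term of order $n$ is also unavoidable, even for a central learner (§4.4). We have not optimized the factor $C_D\Lambda^2$ in that term.

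### 4.2 Minimax Regret with a Noisy Mean Field

Let
$$\Phi=1+\sqrt{T/n}+\min\big\{\sqrt T,\ \sigma^2+(\tau^2T)^{1/3}\big\}.$$

**Theorem 3.** *Consider the noisy mean field under Assumption 1.*

1. *There is an algorithm with $\mathrm{Reg}_T\le C_D\,n\,\Phi\log^2(nTD)$.*
2. *Fix $(A,B)$ with $A$ invertible and a neighborhood $\mathcal U$ of it. There is $c>0$ such that, for all $n,T\ge2$ and $\sigma,\tau\ge0$, every algorithm has $\mathrm{Reg}_T\ge c\,n\,\Phi$ on some system in $\mathcal U$.*

For $n\ge T$, the regret per agent is polylogarithmic when $(\sigma,\tau)=(1,0)$ and is $\tilde\Theta(T^{1/3})$ when $(\sigma,\tau)=(0,1)$. Each agent's signal is equally noisy in the two cases. The difference is that private errors can themselves be averaged away.

### 4.3 Proof of the Upper Bounds

If $T<C_D\Lambda^2$, the baseline has regret at most $CnDT$, which is within both bounds. We therefore assume $T\ge C_D\Lambda^2$. Algorithm 1 is used only when $\rho\le\sqrt T$, and then $a^2\le T$. In that case $\tau^4\le T$, so $\rho\ge\sigma^2+\tau^2$.

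We need four lemmas, which are proved in §5. The first describes how the optimal gain depends on the model. For a single block we drop the index $l$ and write $F=A-BK$.

**Lemma 2** (Perturbation; see Simchowitz and Foster, 2020). *On a Frobenius ball of radius $c$ around $(A,B)$, the optimal gain is $C$-Lipschitz in Frobenius norm. If $\|\Delta\|_F\le c$, the optimal gain $K_\Delta$ of $(A+\Delta K,B+\Delta)$ satisfies*
$$\|K_\Delta-K-H^{-1}\Delta^\top PF\|_F\le C\|\Delta\|_F^2 .$$

We say that the noise is *typical* if every coordinate of every $w^i_t,\eta^i_t,\xi^i_t$ and $n^{-1/2}\sum_{i\ge1}\xi^i_t$ has absolute value at most $4\sqrt\Lambda$. This fails with probability at most $CN^{-7}$.

**Lemma 3** (Averaging). *Run Algorithm 1 without clipping, with typical noise, from a state of norm at most $N$. If the inputs have spread at most $\ell$, all pulsed numbers lie in $[-\kappa,\kappa]$. Every output differs from the mean of the inputs by at most*
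$$\ell\Big(N^{-4}+\frac{\tau+\sigma/\sqrt n}{\sqrt{1+\rho}}\Big).$$

**Lemma 4** (Estimation). *Run the Explore step without clipping from state zero, with $m\ge\Lambda$, $\|\mathbf K'\|\le C$, and $\mathbf A-\mathbf B\mathbf K'$ stable.*

1. *Every entry of $S_l$ has variance at most $C/(r_lm)$. With probability at least $1-2N^{-10}$, it is within $C\sqrt{\Lambda/(r_lm)}$ of its expectation. For an agent $i$ of type $l$, we have $\mathbb ES^i=\mathbb ES_l$, and the same bounds hold for $S^i$ with $r_l$ replaced by $1$.*
2. *Suppose the Solve step receives $\mathbb ES_l+(E',E'',E''')$, and put $\epsilon_l^2=\|E'\|_F^2+\|E''\|_F^2+\|E'''\|_F^2/\alpha_l^2$. If $\epsilon_l\le c$, then $\|\hat K_l-K_l\|_F\le C\epsilon_l$.*

**Lemma 5** (Loss of a stage). *Let $\mathbf K'$ be determined at time $s$, with $\|\mathbf K'\|\le C$ and $\mathbf A-\mathbf B\mathbf K'$ stable. Playing $\mathbf u=-\mathbf K'\mathbf x+\mathbf v$ for $m$ steps from time $s$ has loss at most $C(Y+\|\mathbf v\|^2+|\mathbf x_s|^2)$. Here $Y\ge0$ has conditional expectation at most $m\|\mathbf K'-\mathbf K\|_F^2$ given the past at time $s$.*

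**Proof of Theorem 1.** Call a run *good* if the noise is typical and the deviation bounds of Lemma 4 hold in both Explore steps. Those bounds refer to the trajectory that has the same noise but starts the step from state zero.

We verify below, stage by stage, that every gain used on a good run is bounded and has a stable closed loop. There are five stages, and the pulses are bounded by Lemma 3. By induction over the stages,
$$|\mathbf x_t|^2\le Cna^2\le CN,$$
and clipping is never active. The waiting time reduces the response to the initial state of each Explore step to at most $N^{-10}$.

On a good run the inputs to Algorithm 1 have spread at most $\ell\le1$. By Lemma 3, its error is at most $N^{-4}<N^{-2}/(2n_l)$. The final rounding therefore recovers the mean of the rounded inputs exactly. All agents of a type obtain the same triple, and each entry is within $N^{-2}$ of the zero-start statistic. This discrepancy is smaller than the errors in Lemma 4.

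*First identification.* Lemma 4 and $L+1\le D$ give
$$\|\mathbf K^{(1)}-\mathbf K\|_F^2\le C\sum_lr_l\frac{D^2\Lambda}{r_lm_1}\le cD^{-2}.$$
In particular, $\mathbf K^{(1)}$ is invariant and has a stable closed loop.

*Second identification.* Since $\alpha_l^2\le1/d_l$, the variance bound gives
$$\mathbb E[\epsilon_l^2;\text{good}]\le\frac C{r_lm_2}\Big(d_l^2+\frac{d_lk_l}{\alpha_l^2}\Big)\le Ck_l\sqrt{\frac{d_l}{r_lT}}.\tag{2}$$
The deviation bound gives $\epsilon_l^2\le C\Lambda D^{3/2}/\sqrt T\le c$, so $\mathbf K^{(2)}$ also has a stable closed loop. Both estimates require only that the run be good through this stage. A union bound shows that a run is bad with probability at most $CN^{-6}$.

*Loss on good runs.* We apply Lemma 5 to each stage, conditionally on the run being good at its start. Note that $\|\mathbf K^\circ-\mathbf K\|_F^2\le CnD$.

- The first Explore step costs at most $C_Dn\Lambda$.
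- Each Pool step has $C_D\Lambda$ pulses and costs at most $C_Dn\Lambda(h+a^2)\le C_Dn\Lambda^2$.
- Since $h\le m_2$, the second Explore step costs at most $Cm_2(D^{-2}+\sum_lr_lk_l\alpha_l^2)+Cna^2\le C\Gamma\sqrt T+Cna^2$.
- By (2), the last stage costs at most $CT\sum_lr_lk_l\sqrt{d_l/(r_lT)}+Cna^2=C\Gamma\sqrt T+Cna^2$.

*Loss on bad runs.* Clipping and stability of the baseline bound the loss of every run by $C(\|\mathbf w\|^2+nTN^2)$. This variable has $L^2$ norm at most $CN^3$. By Cauchy–Schwarz, bad runs contribute at most $C$. ∎

**Proof of Theorem 3(1).** We run Identify once, with the baseline gain and $\alpha_1=1$. We use $x^i$ in place of $z^i$, take $\nu=1$, and omit $\eta^0$, $S^0$ and the rounding. The proof of Lemma 4 covers this case as well. Each agent then plays $u^i=-\hat K^ix^i$ with its own estimate. The safeguards and the treatment of bad runs are unchanged.

Suppose $\rho\le\sqrt T$, and take $m=\lceil\sqrt{T/n}+CD^5\Lambda(1+\rho)\rceil$. On a good run, Lemmas 3 and 4 give
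$$\|\hat K^i-K\|_F^2\le\frac{CD^2\Lambda}m\Big(\frac1n+\frac{\tau^2}{1+\rho}\Big)\le c .$$
By Lemma 5, exploration and pooling cost at most $C_D(m+\Lambda^2(1+\rho))$ per agent. The last stage costs at most
$$C_D\Big(\Lambda\sqrt{T/n}+\frac{T\tau^2}{(1+\rho)^2}\Big)+Ca^2$$
per agent. Since $T\tau^2\le\rho^3$, the bound follows.

If $\rho>\sqrt T$, skip the Pool step and take $m=\lceil\sqrt T+CD^5\Lambda\rceil$. Then $\|\hat K^i-K\|_F^2\le CD^2\Lambda/m$, and the regret per agent is at most $C_D\Lambda\sqrt T$. ∎

### 4.4 Proof of the Lower Bounds

We repeatedly use the chain rule for relative entropy. Suppose a sequence has the form $y_t=f_t+s\xi_t$ under one law and $y_t=f'_t+s\xi_t$ under another, with independent standard Gaussian $\xi_t$. The drifts may depend on the past and on side variables that are independent of $\xi$ and have a common law. Then
$$\mathrm{KL}=\frac1{2s^2}\,\mathbb E\|f-f'\|^2,\tag{3}$$
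where the expectation is under the first law.

Both lower bounds use the family $(A+\Delta K,B+\Delta)$. With $v=u+Kx$, one copy of this system obeys
$$x_{t+1}=Fx_t+(B+\Delta)v_t+w_t.$$
Information about $\Delta$ therefore arrives only through $v$. Put $M=K_\Delta-K$ and $e=u+K_\Delta x$, and let $G$ be the response operator of $F$. Then $e=v+MG(B+\Delta)v+MGw$. For $\|\Delta\|_F\le c$, this gives
$$\tfrac12\|v\|\le\|e-MGw\|\le\tfrac32\|v\|,\qquad (T-1)\|M\|_F^2\le\mathbb E\|MGw\|^2\le CT\|M\|_F^2.\tag{4}$$
The identity $RK=B^\top PF$ implies $A=(I+BR^{-1}B^\top P)F$, so $\|F^{-1}\|\le C\|A^{-1}\|$.

**Proof of Theorem 2.** Perturb each block by a matrix $\Delta_l$ whose entries are independent and uniform on $\{\pm\delta_l\}$, where $\delta_l^2=c_1/\sqrt{d_lr_lT}$. Then $\|\Delta_l\|_F^2\le c_1\sqrt{D^3/T}$. For $T\ge CD^3$, the perturbed systems lie in the stated neighborhood and satisfy Assumption 1 with $2\kappa$.

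The loss is a sum over blocks. Fix a block, drop its index, and let $X=\|e\|^2$ be its loss, summed over its $r$ copies. Put
$$\mathcal E=rT\|\Delta\|_F^2=c_1k\sqrt{drT}.$$
We show that $\mathbb EX\le c_0\mathcal E$ is impossible for a small constant $c_0\le1$, where the expectation includes the prior.

If this inequality held, (4) would give $\mathbb E\|v\|^2\le C\mathcal E$. By (3), flipping entry $(q,p)$ of $\Delta$ changes the law of the data by relative entropy $2\delta^2\mathbb E_\Delta\|v_p\|^2$, where $v_p$ is coordinate $p$ of $v$. The average over the prior and the entries is at most $C\delta^2\mathcal E/k=Cc_1^2$. Fix $c_1$ small. Pinsker's inequality and Assouad's lemma show that every estimator gets an expected fraction of at least $1/4$ of the signs wrong.

We now construct a better estimator. The Gram matrix of $Gw$, summed over times and copies, has expectation at least $r(T-1)I$. Its entries have variance at most $CrT$, as in §5.3. By Chebyshev's inequality, it is at least $(rT/2)I$ except with probability $Cd^2/T$. By Markov's inequality, $\|G(B+\Delta)v\|^2\le rT/25$ except with probability $C\|\Delta\|_F^2$. Hence
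$$\sum xx^\top\succeq(rT/4)I$$
with probability at least $9/10$.

On this event, the least squares regression $\hat K$ of $-u$ on $x$ satisfies $\|\hat K-K_\Delta\|_F^2\le4X/(rT)$. Define $\hat\Delta$ by $H^{-1}\hat\Delta^\top PF=\hat K-K$. By Lemma 2, its fraction of wrong signs is at most
$$\|\hat\Delta-\Delta\|_F^2/\|\Delta\|_F^2\le C\big(X/\mathcal E+\|\Delta\|_F^2\big).$$
The expected fraction is thus at most $1/10+Cc_0+C\sqrt{D^3/T}<1/4$, a contradiction. Summing over blocks gives Bayes regret at least $c\,\Gamma\sqrt T$. ∎

**Proof of Theorem 3(2).** Here and in §5.5–5.6, constants may depend on the nominal system and on $\mathcal U$.

We first prove $\mathrm{Reg}_T\ge cn$. The pairs $(sA,B)$ are stabilizable for $s\in[0,1]$. Their optimal gain is analytic in $s$, vanishes at $s=0$, and is nonzero at $s=1$. Hence some $(sA,B)\in\mathcal U$ has a gain $K'\ne K$. Since $\mathbf x_0=0$, the pair $(\mathbf x_1,\mathbf u_1)$ has the same law under the two systems, even for a central learner. Their expected losses at time $1$ sum to at least
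$$\tfrac12\sum_i\mathbb E|(K-K')x^i_1|^2\ge\tfrac n2\|K-K'\|_F^2 .$$

For the other terms, fix a matrix $\Delta_*$ with $\|\Delta_*\|_F=1$ and a scale $\mathcal E\ge1$. Put $\delta=\sqrt{\mathcal E/T}$. For $\theta\in\{0,1\}$, let $\mathbb P_\theta$ be the law of the run when every agent has $\Delta=\theta\delta\Delta_*$. Write $B^\theta=B+\theta\delta\Delta_*$ and $v^i=u^i+Kx^i$.

The next lemma shows that small regret forces the agents to tell these two systems apart.

**Lemma 6.** *There are $c_0,c_2\in(0,1)$ and $C_1\ge1$ with the following property. Suppose $1\le\mathcal E\le c\sqrt T$ and $\mathrm{Reg}_T\le c_0n\mathcal E$ under both systems. Let $\mathcal H=\{v:\|v\|^2\le c_2\mathcal E\}$. Then*
$$\mathbb E_\theta\,\frac1n\sum_i\|v^i\|^2\le C_1\mathcal E\qquad(\theta=0,1),\tag{5}$$
$$\frac1n\sum_i\big[\mathbb P_0(v^i\in\mathcal H)-\mathbb P_1(v^i\in\mathcal H)\big]\ge\frac12.\tag{6}$$

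The last lemma shows that they cannot do so on a small budget.

**Lemma 7.** *There is $c_3>0$ such that (5) and (6) are incompatible whenever $1\le\mathcal E\le c_3\Psi$ and $\Psi$ is one of*
$$\sqrt{T/n},\qquad\min\{\sqrt T,\sigma^2\},\qquad\min\{\sqrt T,(\tau^2T)^{1/3},n\tau^2\}.$$

Decrease $c_3$ so that Lemma 6 applies and both systems lie in $\mathcal U$. If $c_3\Psi\ge1$, take $\mathcal E=c_3\Psi$ to obtain regret at least $c_0c_3n\Psi$. Otherwise use the bound $cn$.

Finally, $n\tau^2<(\tau^2T)^{1/3}$ implies $(\tau^2T)^{1/3}<\sqrt{T/n}$. The largest of $1$ and the three values of $\Psi$ is therefore at least $\Phi/4$. ∎

## 5 Technical Proofs

### 5.1 Proof of Lemma 2

By the implicit function theorem, $P$ and $K$ are analytic on the set of stabilizable pairs. Differentiate $P=Q+K^\top RK+F^\top PF$ and $RK=B^\top PF$ in a direction $(\dot A,\dot B)$. With $Z=\dot A-\dot BK$, we obtain
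$$\dot P=F^\top\dot PF+Z^\top PF+F^\top PZ,\qquad H\dot K=\dot B^\top PF+B^\top\dot PF+B^\top PZ.$$

On a ball of radius $c$ the baseline remains stabilizing, so $\|P\|\le C$ and $F$ is stable there. The solution operator of the Lyapunov equation is then bounded by $C$ in Frobenius norm. This bounds the first derivatives, and differentiating once more bounds the second derivatives.

In the direction $(\Delta K,\Delta)$ we have $Z=0$, so $\dot P=0$ and $H\dot K=\Delta^\top PF$. Taylor's theorem completes the proof. ∎

### 5.2 Proof of Lemma 3

Fix a type and drop its index. When the agents add inputs $v^i$ to the baseline, Lemma 1 gives
$$z^i_{t+1}=(A-BK^\circ)z^i_t+B\tilde v^i_t+\tilde w^i_t.$$
Neither the other types nor the mean field enter this equation.

As long as the pulsed numbers lie in $[-\kappa,\kappa]$, the state has norm at most $CN$. After each waiting period we therefore have $|z^i_t|\le C\sqrt{D\Lambda}$. Also,
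$$x^i-o^i=z^i-\tau\xi^0-\sigma\xi^i,\qquad \sum_iz^i=0.$$
Put $\epsilon=\beta/(96D)$. The choice of $a$ ensures two properties of every pulse $\phi$ on $(q,p)$:

- each reading is within $\epsilon$ of $B_{qp}\tilde\phi^i$;
- the mean reading has absolute value at most $b=\frac{\beta}{16D}\cdot\frac{\tau+\sigma/\sqrt n}{\sqrt{1+\rho}}$.

Consider a round that starts with spread at most $\ell$. The two grids together have spacing $4\ell$, so $j=j(i)$ exists and $|s^i-c^i_j|\le2\ell$. Every other value is within $3\ell$ of $c^i_j$. Since grid $j$ has spacing $8\ell$, all agents round to this same point on it. Consequently $\tilde\phi^i_j=\tilde s^i/(8\ell)$, and
$$\Big|\psi^i-B_{qp}\frac{\tilde s^i}{8\ell}\Big|\le\epsilon\quad\text{for all }i.$$
In particular $|\psi^i|\le\kappa$. Centering at most doubles the error, so
$$\Big|\chi^i_{qp}-B_{qp}^2\frac{\tilde s^i}{8\ell}\Big|\le3\kappa\epsilon.$$

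The updated value is therefore within $24D\epsilon\ell$ of $s^i-\lambda\tilde s^i$, where $\lambda=\|B\|_F^2/(\kappa^2D)\in[\beta,1]$. The new spread is at most
$$(1-\beta)\ell+48D\epsilon\ell=(1-\beta/2)\ell,$$
which closes the induction.

In this round the mean moves by at most $8D\ell b$. In terms of the initial $\ell$, its total movement is at most $16D\ell b/\beta$, and the final spread is at most $e^{-4\Lambda}\ell$. Their sum is the claimed bound. ∎

### 5.3 Proof of Lemma 4

Let $g$ be the standard Gaussian vector that collects all disturbances and exploration variables. By stability, the linear map from $g$ to the trajectory has norm at most $C$.

An entry of $S_l$ or $S^i$ has the form $\langle Ug,U'g\rangle/(\nu j)$. Here $U$ and $U'$ have $j$ rows and norm at most $C$. We have $j=n_lm$ for a type mean and $j=m$ for a single statistic. The entry is thus a quadratic form $g^\top Mg$ with $\|M\|\le C/j$ and $\|M\|_F^2\le C/j$.

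Its variance is at most $2\|M\|_F^2$. The deviation bound follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013):
$$\mathbb P\big(|g^\top Mg-\mathbb Eg^\top Mg|>s\big)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).$$

Put $F'=A_l-B_lK'_l$. The inputs at time $t$ are centered and independent of the state. The disturbance of $z^i$ has covariance $\nu I$, and its exploration input has cross-covariance $\nu\alpha_lI$ with $\eta^i_t$. Hence
$$\mathbb ES^i=(\Sigma,\ F'\Sigma,\ \alpha_lB_l),\qquad I\preceq\Sigma\preceq CI,$$
with the same $\Sigma$ for all agents of the type.

If $\epsilon_l\le1/2$, then $\|(S')^{-1}\|\le2$, and
$$S''(S')^{-1}-F'=(E''-F'E')(S')^{-1},\qquad \hat B_l-B_l=E'''/\alpha_l.$$
The model error is at most $C\epsilon_l$ in Frobenius norm, and Lemma 2 applies. ∎

### 5.4 Proof of Lemma 5

Let $G$ be the response operator of $\mathbf A-\mathbf B\mathbf K'$, started at time $s$. The trajectory is $G\mathbf w+G\mathbf B\mathbf v$ plus a sequence of norm at most $C|\mathbf x_s|$. Since $\mathbf u+\mathbf K\mathbf x=\mathbf v+(\mathbf K-\mathbf K')\mathbf x$, the bound holds with $Y=c\|(\mathbf K-\mathbf K')G\mathbf w\|^2$. Each $(G\mathbf w)_t$ is conditionally centered with covariance at most $CI$, which gives the claimed expectation. ∎

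### 5.5 Proof of Lemma 6

Under $\mathbb P_0$ the loss is $\sum_i\|v^i\|^2$, which gives (5) for $\theta=0$. Under $\mathbb P_1$, Lemma 2 and the invertibility of $PF$ give $c\delta\le\|M\|_F\le C\delta$. Then (4) gives (5) for $\theta=1$.

The Gaussian quadratic form $\|MGw^i\|^2$ has mean at least $c\mathcal E$ and variance at most $C\delta^4T=C\mathcal E^2/T$. The hypothesis $1\le c\sqrt T$ makes $T$ large. For a suitable $c_2$, we therefore have $\|MGw^i\|^2\ge9c_2\mathcal E$ with probability at least $7/8$. If also $v^i\in\mathcal H$, then (4) gives $\|e^i\|^2\ge c_2\mathcal E$.

Markov's inequality now yields
$$\frac1n\sum_i\mathbb P_1(v^i\in\mathcal H)\le\frac18+\frac{Cc_0}{c_2},\qquad\frac1n\sum_i\mathbb P_0(v^i\in\mathcal H)\ge1-\frac{Cc_0}{c_2}.$$
Taking $c_0$ small proves (6). ∎

### 5.6 Proof of Lemma 7

**The first scale.** By (3) and (5), the laws of the complete data have relative entropy at most $Cn\delta^2\mathcal E=Cn\mathcal E^2/T\le Cc_3^2$. Pinsker's inequality contradicts (6).

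**Separating the agents.** For the other two scales, write $w^i=\bar w+\tilde w^i$. Let $U$ collect all random seeds, the sequence $\bar w$, and the private observation noises. The variables $U$, $\tilde w=(\tilde w^i)_i$ and $\xi^0$ are independent. Define
$$y^i=B^\theta v^i+\tilde w^i,\qquad \zeta=GB^\theta\bar v+\tau\xi^0 .$$
Then $x^i=G(y^i+\bar w)$ and $o^i=\zeta+G\bar w+\sigma\xi^i$.

Thus $v^i_t$ is a function of $(U,\zeta_{\le t},y^i_{<t})$ that does not depend on $\theta$. We call any such family of functions a *rule*. For fixed $(U,\zeta)$, run a rule with $y^i=B^\theta v^i+\tilde w^i$, and denote its outputs by $V^i_\theta=V^i_\theta(U,\zeta,\tilde w^i)$. Write $\tilde{\mathbb E}$ and $\tilde{\mathbb P}$ for integration over $\tilde w$ alone. We record three facts about any rule.

First, the vectors $\tilde w^i_t$ are independent over time with covariance $(1-1/n)I$. By (3), the two laws of $y^i$ have relative entropy at most $\delta^2\tilde{\mathbb E}\|V^i_0\|^2$. Their densities $p,p'$ satisfy $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$. The output is the same function of $y^i$ under both laws, so Cauchy–Schwarz gives
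$$\|\tilde{\mathbb E}V^i_0-\tilde{\mathbb E}V^i_1\|^2\le2\delta^2\,\tilde{\mathbb E}\|V^i_0\|^2\,\big(\tilde{\mathbb E}\|V^i_0\|^2+\tilde{\mathbb E}\|V^i_1\|^2\big).\tag{7}$$

Second, modify the rule to output zero from the first time its cumulative squared norm would exceed $c_2\mathcal E$. The probability that this never happens is $\tilde{\mathbb P}(V^i_\theta\in\mathcal H)$. The same entropy bound and Pinsker's inequality give
$$|\tilde{\mathbb P}(V^i_0\in\mathcal H)-\tilde{\mathbb P}(V^i_1\in\mathcal H)|\le\delta\sqrt{\mathcal E}=\mathcal E/\sqrt T\le c_3.\tag{8}$$

Third, for $i\ne j$ the Gaussian vectors $\tilde w^i$ and $\tilde w^j$ have cross-correlation matrix $-I/(n-1)$. By Gebelein's (1941) inequality, or directly by Hermite expansion, scalar functions of these two vectors have correlation at most $1/(n-1)$ in absolute value. Summing covariances gives, for square-integrable vector-valued $f_i$,
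$$\tilde{\mathbb E}\Big\|\frac1n\sum_i\big(f_i(\tilde w^i)-\tilde{\mathbb E}f_i\big)\Big\|^2\le\frac2{n^2}\sum_i\tilde{\mathbb E}\|f_i\|^2.\tag{9}$$

**The second scale.** Fix $i$ and delete the term $GB^\theta\bar v$ from this agent's observations only. By (3) and (5), the relative entropy from the true run to the modified run is at most
$$C\,\mathbb E_\theta\|\bar v\|^2/\sigma^2\le C\mathcal E/\sigma^2\le Cc_3.$$
In the modified run the agent outputs $V^i_\theta(U,\tau\xi^0,\tilde w^i)$. Its first two arguments are independent of $\tilde w^i$, and their law does not depend on $\theta$. By (8), every summand in (6) is at most $C\sqrt{c_3}+c_3$, a contradiction.

**The third scale.** Here the public signal $\zeta$ makes the agents dependent. We compare the true run with one in which $\zeta$ is independent of $\tilde w$.

Let $\epsilon=1/100$ and $W=C_1\mathcal E/\epsilon$. By (5), the event $\mathcal Z=\{\frac1n\sum_i\|v^i\|^2>W\}$ has probability at most $\epsilon$ under either system.

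*Step 1: stopping.* Let each agent output zero from the first time its cumulative squared norm would exceed $nW$. This changes the run only on $\mathcal Z$. Write $V^i_\theta$ for the resulting rule, and define
$$g_{\theta,t}=\tilde{\mathbb E}\,\frac1n\sum_i\|V^i_{\theta,\le t}\|^2.$$
This is a function of $(U,\zeta_{\le t})$. Let $t^*$ be the first $t<T$ with $\max_\theta g_{\theta,t}>16W$, and let $t^*=T$ if there is none.

Set all outputs to zero from time $t^*$ onward. Since the function $t^*$ does not depend on $\theta$, this defines a rule $\check V$. For all $(U,\zeta)$ and both values of $\theta$,
$$\tilde{\mathbb E}\,\frac1n\sum_i\|\check V^i_\theta\|^2\le16W.\tag{10}$$

*Step 2: decoupling.* Put $\mu_\theta(U,\zeta)=\tilde{\mathbb E}\frac1n\sum_i\check V^i_\theta$. Define two laws of $(U,\tilde w,\zeta)$ by the causal recursions
$$\check{\mathbb P}_\theta:\ \ \zeta=GB^\theta\,\frac1n\sum_i\check V^i_\theta+\tau\xi^0,\qquad\qquad\mathbb Q_\theta:\ \ \zeta=GB^\theta\mu_\theta+\tau\xi^0 .$$
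Under $\mathbb Q_\theta$, the pair $(U,\zeta)$ is independent of $\tilde w$. Therefore (3), (9) and (10) give
$$\mathrm{KL}(\mathbb Q_\theta\,\|\,\check{\mathbb P}_\theta)\le\frac{CW}{n\tau^2}\le Cc_3 .$$
By (7), (10) and Cauchy–Schwarz, $\|\mu_0-\mu_1\|\le32\delta W$ and $\|\mu_1\|\le4\sqrt W$. Since $W\ge1$, equation (3) gives
$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_1)\le\frac{C\delta^2W^2}{\tau^2}\le\frac{C\mathcal E^3}{\tau^2T}\le Cc_3^3 .$$
Choose $c_3\le\epsilon$ so that the corresponding total variation distances are all at most $\epsilon$.

*Step 3: stopping is rare.* Define the events
$$\mathcal X_\theta=\{t^*<T,\ g_{\theta,t^*}>16W\},\qquad\mathcal Y_\theta=\Big\{t^*<T,\ \frac1n\sum_i\|V^i_{\theta,\le t^*}\|^2>W\Big\}.$$
Couple the stopped run and the true run through the same noise. Outside $\mathcal Z$ they have the same $\zeta_{\le t^*}$, because $G$ is strictly causal. The outputs $V^i_{\theta,\le t^*}$ then equal the true outputs, so $\mathcal Y_\theta$ cannot occur. Hence $\check{\mathbb P}_\theta(\mathcal Y_\theta)\le\epsilon$ and $\mathbb Q_\theta(\mathcal Y_\theta)\le2\epsilon$.

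Under $\mathbb Q_\theta$, condition on a value of $(U,\zeta)$ in $\mathcal X_\theta$. The average that defines $\mathcal Y_\theta$ has mean $g>16W$. By (9) and $\|V^i_\theta\|^2\le nW$, its variance is at most $2Wg$. Chebyshev's inequality shows that it exceeds $g/2>W$ with probability at least $1/2$.

Thus $\mathbb Q_\theta(\mathcal X_\theta)\le4\epsilon$. Since $\{t^*<T\}=\mathcal X_0\cup\mathcal X_1$, Step 2 gives $\mathbb Q_\theta(t^*<T)\le9\epsilon$ and $\check{\mathbb P}_\theta(t^*<T)\le10\epsilon$.

*Step 4: conclusion.* The true and stopped runs agree outside $\mathcal Z\cup\{t^*<T\}$. Hence, for every $i$,
$$|\mathbb P_\theta(v^i\in\mathcal H)-\mathbb Q_\theta(\check V^i_\theta\in\mathcal H)|\le12\epsilon .$$
Replacing $\mathbb Q_1$ by $\mathbb Q_0$ changes a probability by at most $\epsilon$. Under $\mathbb Q_0$, replacing $\check V^i_1$ by $\check V^i_0$ changes it by at most $\epsilon$, by (8) conditionally on $(U,\zeta)$. Every summand in (6) is therefore at most $26\epsilon<1/2$, a contradiction. ∎
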